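# No data-independent regularizer attains logarithmic regret: tight bounds for following the leader

Claude

*Autonomous unpublished manuscript*

**Abstract** The leader in an online convex optimization problem is the point with the least total cost so far. For linear costs, the standard way to make the leader a good algorithm is to add a regularizer or a random perturbation to this total. For exp-concave costs, Hazan, Agarwal and Kale (Mach. Learn. 69:169–192, 2007) showed that regret $O(\log T)$ is possible, and that the leader itself attains it under additional hypotheses. It was not known whether some regularized leader attains it in general, even for Cover's portfolio problem.

We prove that none does, and determine the regret that can be attained. We allow any sequence of regularizers that is independent of the data, including random, nonconvex and time-varying ones. For portfolios on $n$ assets, the best regret of such an algorithm is $\Theta(\log^n T)$ for every fixed $n\ge2$, and it is polynomial in $T$ once there are $\log T$ assets. For Lipschitz exp-concave costs in dimension $n$, the regret is at least $T^{1/2-O(1/\sqrt n)}$. With a single convex regularizer, the best regret is $\Theta(\sqrt T)$ already in the plane, as it is for linear costs.

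The proofs rest on the fact that an adversary can erase curvature, by leading the leader to a region where the earlier costs are flat. We also show that the unregularized leader has sublinear regret on all Lipschitz exp-concave costs, with worst case $T^{1-\Theta(1/n)}$.

**Keywords** Online learning · Follow the leader · Regularization · Lower bounds · Portfolio management

## 1 Introduction

In online convex optimization a player repeatedly picks a point in a convex set and then pays a convex cost. Her *regret* is the amount by which her total cost exceeds that of the best fixed point. A leading example is portfolio management, where the point is a distribution of wealth over $n$ assets and the cost is the negative logarithm of the return.

One design principle underlies much of the field: minimize the sum of the past costs and a function chosen in advance. Depending on the function, this is called follow the regularized leader, follow the perturbed leader, or maximum a posteriori prediction. We call all of these *leader rules*. For linear costs, a suitable regularizer is nearly optimal in great generality (Srebro et al. 2011).

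When the costs are exp-concave, the optimal regret falls from $\sqrt T$ to $\log T$ (Cover 1991; Hazan et al. 2007). The general algorithms that achieve this are not leader rules. They integrate over the domain, replace the costs by surrogates, or build a regularizer from the data. It is natural to ask whether they could be replaced by a regularizer that has not yet been found.

We show that they cannot. For portfolios, every asset costs the best leader rule one more factor of $\log T$. For general exp-concave costs, leader rules obtain almost no benefit from curvature.

### 1.1 Earlier work on the leader

The unmodified FOLLOW THE LEADER algorithm (FTL) can have linear regret on linear costs. Hannan (1957) and Kalai and Vempala (2005) repaired it with random perturbations. Under strict convexity assumptions no repair is needed (Merhav and Feder 1992; Gaivoronski and Stella 2000).

Hazan et al. (2007) took up the question, which they attribute to Cover and Ordentlich and to Kalai and Vempala, of what the leader guarantees when the costs are curved but not strictly convex. They proved logarithmic regret for costs $g_t(\mathbf v_t^\top\mathbf x)$ with $|g_t'|$ bounded above and $g_t''$ bounded away from zero. This covers portfolios with bounded price ratios, a case also treated by Agarwal and Hazan (2005). It covers neither arbitrary markets nor general exp-concave costs.

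For arbitrary markets, van Erven et al. (2020) asked whether the logarithmic barrier is a regularizer with regret $O(n\log T)$. Zimmert et al. (2022) showed that it is not: for long horizons its regret is at least of order $2^n\log T$. Theirs is the closest earlier result. It concerns one family of regularizers, and it leaves open both the true dependence on $T$ and the existence of a better regularizer. We borrow from it the idea of steering the leader through many locations with nearly constant returns.

Regularizers that *do* depend on the data achieve $O(n\log T)$ (Jézéquel et al. 2022; Jouanne et al. 2026). Our results show that this dependence is necessary.

## 2 Preliminaries

### 2.1 Online convex optimization and leader rules

Let $\mathcal P\subset\mathbb R^n$ be compact and convex. In round $t$ the player chooses $\mathbf x_t\in\mathcal P$ and then sees the cost $f_t$. Write $F_t=f_1+\dots+f_t$ and $F_0=0$. For a given class of costs,

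$$\mathrm{Regret}_T(\mathcal A)=\sup_{f_1,\dots,f_T}\Big\{\mathbf E\sum_{t=1}^Tf_t(\mathbf x_t)-\min_{\mathcal P}F_T\Big\}.$$

The costs are fixed in advance, so our lower bounds hold against oblivious adversaries. All our classes contain the zero cost, and shorter sequences are padded with it.

A *leader rule* draws a random seed before the game. The seed determines functions $R_1,R_2,\ldots:\mathcal P\to\mathbb R\cup\{+\infty\}$, and the rule plays

$$\mathbf x_t\in\arg\min_{\mathcal P}\,(R_t+F_{t-1}).$$

Ties may be broken in any way, and the $R_t$ may depend on $T$. We assume only that $R_t\not\equiv+\infty$ and that $R_t+F$ attains its minimum for every finite sum $F$ of costs. We normalize so that $\min R_t=0$.

*Remark* Drawing $\mathbf x_t$ with density proportional to $e^{-\alpha F_{t-1}}$ is also a leader rule (Maddison et al. 2014). Take independent uniform points $\mathbf q_k$ and the arrival times $\Gamma_k$ of a Poisson process. Set $R_t(\mathbf q_k)=\alpha^{-1}\log\Gamma_k$, and $R_t=+\infty$ elsewhere.

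### 2.2 Notation and definitions

Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$. A cost $f$ is *$\alpha$-exp-concave* if $e^{-\alpha f}$ is concave. We study two classes.

In *portfolio management*, $\mathcal P$ is the probability simplex on $n\ge2$ assets and $f_t(\mathbf x)=-\log(\mathbf a_t^\top\mathbf x)$ for a nonzero vector $\mathbf a_t\ge0$. The negative logarithm of any positive affine function on the simplex is such a cost.

The class $\mathcal E_n$ consists of the $\frac19$-exp-concave, 5-Lipschitz costs on $[0,1]^n$. ONLINE NEWTON STEP has regret $O(\log T)$ on it for fixed $n$ (Hazan et al. 2007, Theorem 2, whose proof also applies to subgradients). We build members of $\mathcal E_n$ from

$$\varphi(z)=z_++\tfrac12z_+^2 .$$

The function $e^{-\varphi/9}$ is concave and nonincreasing on $(-\infty,2]$. Hence $\theta\varphi(\ell(\mathbf x))\in\mathcal E_n$ whenever $\theta\in[0,1]$ and $\ell\le2$ is convex and $\sqrt2$-Lipschitz.

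Two nonnegative quantities account for the regret of a leader rule. They are the *gap* in round $t$ and the *bias* of a regularizer $R$ at $F$:

$$\Delta_t=(R_t+F_t)(\mathbf x_t)-\min(R_t+F_t),\qquad W_R(F)=\min(R+F)-\min F .$$

By Lemma 7 in the Appendix,

$$\sum_{t=1}^Tf_t(\mathbf x_t)-\min F_T=\sum_{t=1}^T\big[\Delta_t+W_{R_t}(F_t)-W_{R_t}(F_{t-1})\big].\tag{1}$$

If $R_t=R$ for all $t$, the right side equals $\sum_t\Delta_t+W_R(F_T)$.

Call $\mathbf x$ a *$\mu$-minimizer* of $F$ if $F(\mathbf x)\le\min F+\mu$. Since $R\ge0$, every minimizer of $R+F$ is a $W_R(F)$-minimizer of $F$.

### 2.3 Summary of our results

Table 1 lists the results. When $n$ is fixed, hidden constants may depend on it. The upper bounds of order $\sqrt T$ are the standard guarantee for a quadratic regularizer (Shalev-Shwartz 2012).

**Table 1** The least regret of a leader rule, compared with that of other algorithms

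| Costs | Regularizers allowed | Best leader rule | Other algorithms |
|---|---|---|---|
| Portfolios, fixed $n$ | all | $\Theta(\log^nT)$ | $O(\log T)$ |
| Portfolios, $n=\lceil\log T\rceil$ | all | $T^{\Omega(1)}$ | $O(\log^2T)$ |
| $\mathcal E_2$ | one deterministic convex $R$ | $\Theta(\sqrt T)$ | $O(\log T)$ |
| $\mathcal E_n$, fixed $n\ge13$ | all | between $T^{1/2-O(1/\sqrt n)}$ and $O(\sqrt T)$ | $O(\log T)$ |
| $\mathcal E_n$, fixed $n\ge2$ | none (FTL) | $T^{1-\Theta(1/n)}$ | $O(\log T)$ |

## 3 The bounds

To treat all regularizers at once, we use a condition that mentions only the costs. Suppose that many copies of a cost $f$ push the minimizer a long way. The leader is always one step behind, so it should lose about half of the total decrease in $f$. A regularizer could avoid this loss by timing its jumps well. We prevent this by inserting a partial step $h$ at random.

A *stroke* is a block of $m+1$ rounds. Its first cost is $h$ or $0$, according to a fair coin. Its other $m$ costs equal $f$. We require that for all $\mathbf x,\mathbf x'$,

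$$(2h-f)(\mathbf x)\le(2h-f)(\mathbf x')\quad\Longrightarrow\quad(f-h)(\mathbf x)\le(f-h)(\mathbf x').\tag{2}$$

For example, $h=\frac23f$ satisfies (2).

A *script* is a sequence of continuous, finite costs that contains some disjoint strokes. It is deterministic apart from their independent coins. Let $F$ be the sum of the costs preceding a stroke. The stroke has *margin* $\mu$ and *height* $\eta$ if, for every outcome of the earlier coins,

$$(f-h)(\mathbf x)-(f-h)(\mathbf x')\ge\eta$$

whenever $\mathbf x$ is a $\mu$-minimizer of $F$ and $\mathbf x'$ is a $\mu$-minimizer of $F+mf$.

**Lemma 1** *Suppose a class of costs admits a script of length $N$ with $S$ strokes of margin $\mu$ and height $\eta$. Suppose each cost in the script varies by at most $C\ge1$ over $\mathcal P$. If $T\ge N+3N\log(NC)$, then every leader rule satisfies*

$$\mathrm{Regret}_T\ge\tfrac1{24}\min\{\mu,\eta S\}-1 .$$

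The proof is in Sect. 4. It remains to fit many strokes into a short script.

### 3.1 Portfolio management

**Theorem 2** *For $n\ge2$ assets, every leader rule satisfies*

$$\mathrm{Regret}_T\ge\frac1{576}\Big\lfloor\frac{\log_2T}{200\,n}\Big\rfloor^n-1 .$$

*If $n\ge\frac1{400}\log_2T$, every leader rule has regret $\Omega(T^{1/400})$.*

We have not optimized the constants. By the remark in Sect. 2.1, the theorem applies to playing a single sample from Cover's distribution. So a single sample cannot replace the mean, contrary to a remark in Hazan et al. (2007, Sect. 3.4). Their theorem about the mean is unaffected.

All our strokes push the weight of asset 1 upward. Each leaves curvature behind, so one might expect each to require a constant factor more rounds than the last. That would allow only $O(\log T)$ strokes. However, an old cost barely depends on $x_1$ wherever another asset dominates its return. A new stroke can therefore outdo an old one in $n$ ways: by being longer, or by hiding the old cost behind one of the other $n-1$ assets. This gives an $n$-dimensional grid of strokes.

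Let $L=\lfloor\log_2T/(200n)\rfloor$, and assume $L\ge1$. Set

$$B=2^{7n},\qquad Q=B^L,\qquad M=Q^9,\qquad S=L^n\le Q .$$

To each $\mathbf v\in\{0,\dots,L-1\}^n$ attach the numbers

$$\kappa=QB^{v_1}\in[Q,Q^2],\qquad p_i=B^{v_i-v_n-L}\in[Q^{-2},B^{-1}]\quad(i<n),\qquad p_n=1,$$

and the following affine functions of $\mathbf x$:

$$\xi_i=\frac{x_i+Q^{-2}}{p_i}\quad(i<n),\qquad z=1+\xi_1+\frac1n\sum_{1<i<n}\xi_i,\qquad\theta_{\mathbf v}=\kappa\xi_1+M\sum_{1<i<n}\xi_i .$$

The script is given in Fig. 1.

> **PORTFOLIO SCRIPT**
>
> - For each $1<i<n$, present $M$ copies of $-\log(x_i+Q^{-2})$.
> - Go through all $\mathbf v$ in order of nondecreasing $\sum_iv_i$. For each:
>   1. *Steer.* Let $\theta^-$ be the function $\theta$ of the preceding vector, or $0$ for the first vector. Present $4Q^{23}$ copies of $-\log\big(1-(\theta_{\mathbf v}-\theta^-)/(4Q^{23})\big)$.
>   2. *Push.* Present a stroke with $f=-\log z$, $h=-\log(1+z)$ and $m=70\kappa$.

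**Fig. 1** The costs used in Theorem 2

*Proof of Theorem 2* The functions $f-h=\log(1+1/z)$ and $2h-f=\log\big(z/(1+z)^2\big)$ are strictly decreasing in $z\ge1$. So (2) holds.

On the simplex, $0\le\theta_{\mathbf v}\le2Q^{11}$. For $|u|\le\frac12$ we have $0\le-\log(1-u)-u\le u^2$. Hence each steering step adds $\theta_{\mathbf v}-\theta^-$ to the total cost, with an error in $[0,1/Q]$.

Fix $\mathbf v$, and use its variables $\boldsymbol\xi=(\xi_1,\dots,\xi_{n-1})$ as coordinates. Let $\omega(\xi)=\xi-1-\log\xi$. Up to an additive constant, which we drop, the total cost before the stroke of $\mathbf v$ is

$$F=\kappa\xi_1+M\sum_{1<i<n}\omega(\xi_i)+H(\boldsymbol\xi)-H(\mathbf 1)+E,\qquad0\le E\le1.\tag{3}$$

Here $H$ is the sum of the costs in the earlier strokes. It has at most $71Q^3\le Q^4$ terms. Each term is convex and nonincreasing in $\boldsymbol\xi$, with partial derivatives in $[-1,0]$ at $\boldsymbol\xi=\mathbf 1$. In the first coordinate, much more is true.

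**Claim 1** $\ |\partial_1H(\mathbf 1)|\le\kappa/2$.

*Proof* Mark with a prime the quantities attached to an earlier vector $\mathbf v'$. We have $\xi_i'=(p_i/p_i')\xi_i$. At $\boldsymbol\xi=\mathbf 1$, therefore, $z'\ge\frac1np_i/p_i'$ for every $i\le n$. The stroke of $\mathbf v'$ has at most $71\kappa'$ costs, so it contributes at most

$$71\kappa'\,\frac{p_1/p_1'}{z'}\le71n\kappa\,\min_{i\le n}\frac{\kappa'p_i'/p_1'}{\kappa p_i/p_1}=71n\kappa\,B^{-j},\qquad j=\max_i(v_i-v_i').$$

The equality holds because $\kappa p_i/p_1$ is $QB^{v_i}$ for $i<n$ and $Q^2B^{v_n}$ for $i=n$.

Since $\mathbf v'\ne\mathbf v$ and $\sum v_i'\le\sum v_i$, we have $j\ge1$. For a given $j$, the integer vector $\mathbf v'-\mathbf v+j\mathbf 1$ is nonnegative with sum at most $nj$. There are $\binom{nj+n}{n}\le4^{nj}$ such vectors. The total contribution is thus at most $71n\kappa\sum_{j\ge1}2^{-5nj}\le\kappa/2$. □

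**Claim 2** *The stroke of $\mathbf v$ has margin $Q$ and height $1/24$.*

*Proof* By convexity and Claim 1,

$$H(\boldsymbol\xi)-H(\mathbf 1)\ge-\frac\kappa2\xi_1-Q^4\sum_{1<i<n}(\xi_i-1)_+ .$$

For $s\ge0$ we have $\omega(1+s)\ge\frac14\min\{s,s^2\}$. It follows that $\frac M2\omega(\xi)-Q^4(\xi-1)_+\ge-2/Q$ for all $\xi>0$. Also $\xi\le2\omega(\xi)+2$, so $z\le3+\xi_1+\sum_{1<i<n}\omega(\xi_i)$. Substituting in (3) gives

$$F\ge\frac\kappa2\xi_1+\frac M2\sum_{1<i<n}\omega(\xi_i)-1\ge\frac\kappa2(z-5).\tag{4}$$

For $1\le b\le43$, the point $\boldsymbol\xi=(b,1,\dots,1)$ lies in the simplex, because $Q^{-2}\le p_i\le1/B$ for $i<n$. At this point

$$F\le(b+1)\kappa\qquad\text{and}\qquad z\ge b+1.\tag{5}$$

Take $b=1$. A $Q$-minimizer of $F$ has $F\le3\kappa$, and so $z\le11$ by (4).

Next take $b=43$. By (4), $F\ge-2\kappa$ everywhere. By (5), a $Q$-minimizer of $F-70\kappa\log z$ therefore satisfies

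$$-2\kappa-70\kappa\log z\le45\kappa-70\kappa\log44 .$$

Since $47/70<\log2$, this gives $z\ge22$. The height is at least $\log\frac{12}{11}-\log\frac{23}{22}=\log\frac{24}{23}\ge\frac1{24}$. □

The script has length $N\le nQ^9+4Q^{24}+Q^4\le Q^{25}$, and each cost varies by at most $C=Q$. Since $Q\ge2^{14}$,

$$N+3N\log(NC)\le Q^{26}=2^{182nL}\le T .$$

Lemma 1 now gives the first bound.

For the second, let $T$ be large and $n'=\lfloor\frac1{400}\log_2T\rfloor$. Run the script for $n'$ assets, and give assets $n',\dots,n$ identical returns. Margins and heights are unchanged, and there are at least $2^{n'}$ str'okes. □

#### 3.1.1 A matching upper bound

The logarithmic barrier attains the rate of Theorem 2. The proof covers the simplex by cells in which the Hessians are stable. To our knowledge this idea already appears in van Erven et al. (2020). We give the argument because the exact exponent matters here.

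**Theorem 3** *The leader rule with $R_t(\mathbf x)=R(\mathbf x)=-\sum_i\log(nx_i)$ satisfies*

$$\mathrm{Regret}_T\le800\,n^2\lambda^n,\qquad\lambda=1+\log_2(T+n).$$

*Proof* Let $\mathbf x^*$ minimize $F_T$. Evaluating $R+F_T$ at $(T\mathbf x^*+\mathbf 1/n)/(T+1)$ gives $W_R(F_T)\le n\log(T+1)+1$. It remains to bound the gaps.

Regard $R$ as $n$ initial rounds whose returns are the unit vectors, and include these rounds in all sums over $s$. The optimality condition for $\mathbf x_t$ is

$$\sum_{s<t}\frac{\mathbf a_s}{\mathbf a_s^\top\mathbf x_t}=(t-1+n)\mathbf 1 .$$

In particular, all coordinates of $\mathbf x_t$ are at least $1/(T+n)$.

Fix $t$. Put $\mathbf d=\mathbf x_{t+1}-\mathbf x_t$ and $r_s=\mathbf a_s^\top\mathbf d/\mathbf a_s^\top\mathbf x_t$. The optimality conditions at $\mathbf x_t$ and $\mathbf x_{t+1}$ give $\sum_{s<t}r_s=0$ and $\sum_{s\le t}r_s/(1+r_s)=0$. Subtracting,

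$$\sum_{s\le t}\frac{r_s^2}{1+r_s}=r_t,\qquad\text{and so}\qquad\sum_{s<t}\frac{r_s^2}{1+r_s}=\frac{r_t}{1+r_t}<1 .$$

Thus $r_s\le2$ for $s<t$. For the unit vectors this says $\mathbf x_{t+1}\le3\mathbf x_t$ coordinatewise, so $r_t\le2$ too. Therefore

$$\sum_{s\le t}r_s^2\le3r_t,\qquad\Delta_t\le f_t(\mathbf x_t)-f_t(\mathbf x_{t+1})\le r_t.\tag{6}$$

Classify the points $\mathbf x_t$ by the index $k$ of a largest coordinate and the integers $\lfloor\log_2(x_k/x_i)\rfloor$. There are at most $n\lambda^{n-1}$ cells. Two points in one cell agree coordinatewise within a factor of 4.

Fix a cell and a point $\mathbf c$ in it. Let $\mathbf u_s$ be the probability vector with coordinates $a_{s,i}c_i/\mathbf a_s^\top\mathbf c$, and let $\mathbf V_t=\sum_{s\le t}\mathbf u_s\mathbf u_s^\top$. The initial rounds contribute the identity matrix to $\mathbf V_t$.

Suppose $\mathbf x_t$ is in the cell, and put $\tilde d_i=d_i/c_i$. Then $\mathbf u_s^\top\tilde{\mathbf d}$ is $r_s$ times a number in $[\frac14,4]$. By Cauchy–Schwarz and (6),

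$$r_t^2\le16\,(\mathbf u_t^\top\mathbf V_t^{-1}\mathbf u_t)(\tilde{\mathbf d}^\top\mathbf V_t\tilde{\mathbf d})\le768\,(\mathbf u_t^\top\mathbf V_t^{-1}\mathbf u_t)\,r_t .$$

By Lemma 8, the gaps belonging to one cell sum to at most $768n\log(T+1)$. Summing over the cells proves the theorem. □

### 3.2 Convex regularizers in the plane

Portfolio costs can only be made nearly flat. A general exp-concave cost can vanish on a half-space, and then one extra coordinate suffices to erase it completely.

**Theorem 4** *Let $R$ be any deterministic convex function. On $\mathcal E_2$, the leader rule with $R_t=R$ satisfies*

$$\mathrm{Regret}_T\ge\tfrac1{16}\big\lfloor\sqrt{T/300}\big\rfloor .$$

Every cost in the proof is a function of one linear form. So the lower bound on $g_t''$ in Theorem 5 of Hazan et al. (2007) cannot be weakened to exp-concavity.

*Proof* Let $m=\lfloor\sqrt{T/300}\rfloor\ge1$, and suppose the regret is at most $m/16$. Write points as $(x,y)$. We find many short horizontal segments on which $R$ is nearly linear, and make the leader oscillate on each in turn.

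*The regularizer has small slopes.* For a corner $(e,e')$ of the square, consider the sequence consisting of $m$ copies of $\varphi(|x-e|)$ and $m$ copies of $\varphi(|y-e'|)$. By (1), its total $F$ has $W_R(F)\le m/16$. So some point within $1/16$ of the corner has $R\le m/16$.

The convex hull of these four points contains $[\frac1{16},\frac{15}{16}]^2$, so $0\le R\le m/16$ there. By convexity, $R$ is $(m/2)$-Lipschitz in each coordinate on $[\frac3{16},\frac{13}{16}]^2$.

*Choosing the segments.* Put $w=1/(32m)$ and split $[\frac14,\frac34]$ into $16m$ intervals of length $w$. Let $y_j=\frac14+jw$ for $1\le j\le16m$. The slope of $R(\cdot,y_j)$ increases by at most $m$ across $[\frac14,\frac34]$.

By averaging, there is one interval $I=[c,c+w]$ within which these increases, summed over $j$, total at most $m$. Hence we can choose $8m$ indices $j$ for which the slope of $R(\cdot,y_j)$ stays within $1/16$ of a number $\sigma_j$ inside $I$, where $|\sigma_j|\le m/2$.

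*The costs.* Begin with $10m$ copies each of $\varphi(y)$, $\varphi(c-x)$ and $\varphi(x-c-w)$. Define

$$\ell_j^+=(x-c)+(y_j-y),\qquad\ell_j^-=(c+w-x)+(y_j-y).$$

For each chosen $j$, in increasing order, present:

1. $30m$ copies of $\varphi(y_j-y)$;
2. $m$ copies of $\theta\varphi(\ell_j^\pm)$, where the sign and $\theta\in[0,1]$ satisfy $\sigma_j\pm m\theta=-\frac12$;
3. the pair $\varphi(\ell_j^+),\varphi(\ell_j^-)$, repeated $m$ times.

The total length is $30m+264m^2\le T$. The costs presented for earlier indices are nonnegative, and they vanish on the segment $\Sigma_j=I\times\{y_j\}$.

*The leader stays on the segment.* Let $G$ be $R$ plus the total cost at any moment of step 3. Let $\mathbf p$ be a point near $\Sigma_j$, and let $\mathbf p'$ be its projection onto $\Sigma_j$.

In passing from $\mathbf p'$ to $\mathbf p$, the regularizer and the costs of steps 2 and 3 decrease by at most $(m/2+9m)\|\mathbf p-\mathbf p'\|_1$. The costs for earlier indices do not decrease. The initial costs and those of step 1 together increase by at least $10m\|\mathbf p-\mathbf p'\|_1$, since $\varphi(y)$ has slope in $[1,2]$.

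So $G(\mathbf p)>G(\mathbf p')$ unless $\mathbf p=\mathbf p'$. As $G$ is convex, all its minimizers lie on $\Sigma_j$.

*The leader oscillates.* Along $\Sigma_j$, the slope of $\varphi(\ell_j^\pm)$ is within $w$ of $\pm1$. During step 3 the slope of $G$ is therefore alternately $-\frac12$ and $\frac12$, up to an error of $\frac1{16}+3mw<\frac14$. The leader jumps between the ends of the segment, and each of the $2m$ gaps is at least $w/4$.

By (1) the regret is at least $8m\cdot2m\cdot w/4=m/8$, a contradiction. □

### 3.3 Arbitrary regularizers and exp-concave costs

The preceding adversary used its knowledge of $R$. With more coordinates, one script defeats every leader rule.

**Theorem 5** *Fix an integer $j\ge3$ and $n\ge j^2+j+1$. On $\mathcal E_n$, every leader rule satisfies*

$$\mathrm{Regret}_T=\Omega\big((T/\log T)^{1/2-1/j}\big).$$

The construction is a counter with $j$ digits. Advancing a digit erases all the costs that belong to the lower digits, including those that were used to steer them.

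*Proof* Extra coordinates can be ignored, so let $n=j^2+j+1$. For a large integer $r$, set

$$K=r^j,\qquad\delta=\frac1{jr^2},\qquad\gamma=\frac\delta{4K},\qquad S=K^j .$$

*One digit.* For $\mathbf a\in\{0,\frac1r,\dots,\frac{r-1}r\}^j$, let $\mathbf u_{\mathbf a}=(\mathbf a,\|\mathbf a\|^2/j)\in[0,1]^{j+1}$. Let $Y$ be the convex hull of these $K$ points. The affine function

$$d_{\mathbf a}(\mathbf y)=y_{j+1}-\frac2j\sum_{i\le j}a_iy_i+\frac{\|\mathbf a\|^2}j$$

equals $\|\mathbf a-\mathbf b\|^2/j$ at $\mathbf u_{\mathbf b}$. So it vanishes at $\mathbf u_{\mathbf a}$ and lies in $[\delta,1]$ at the other points. Moreover,

$$|d_{\mathbf b}(\mathbf y)-d_{\mathbf b}(\mathbf u_{\mathbf a})|\le d_{\mathbf a}(\mathbf y)/\delta\qquad(\mathbf y\in Y).\tag{7}$$

Indeed, (7) holds at the $K$ points, its left side is convex, and its right side is affine.

*The script.* We first work on $\mathcal P'=[0,1]\times Y^j$, with variables $(x,\mathbf y_1,\dots,\mathbf y_j)$. We define lists of affine functions $\ell$, each at most 1 on $\mathcal P'$. An entry $\ell$ stands for the cost $\varphi(\gamma\ell)$. Strokes use $h=\frac23f$, so the first entry of a stroke carries the weight $\frac23$ or $0$.

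The list $\mathcal L_0$ consists of $4S$ copies of $1-x$, followed by a stroke with $\ell=x$ and $m=12S$. Suppose $\mathcal L_{i-1}$ has length $\tau$. Then $\mathcal L_i$ has one block for each $\mathbf a$, consisting of:

1. $4\tau/\delta$ copies of $d_{\mathbf a}(\mathbf y_i)$;
2. a copy of $\mathcal L_{i-1}$ with fresh coins, with $d_{\mathbf a}(\mathbf y_i)/\delta$ subtracted from every entry;
3. $4\tau/\delta$ copies of $1-d_{\mathbf a}(\mathbf y_i)$.

The list $\mathcal L_j$ has $S$ strokes. Its length $N'$ satisfies

$$16S\le N'\le17S(9K/\delta)^j=O(r^{2j^2+2j}).$$

*Erasure.* Measure costs in units of $\gamma$. An entry $\ell$ then costs $\psi(\ell)=\ell_++\frac\gamma2\ell_+^2$, and the slope of $\psi$ on $[0,1]$ lies in $[1,2]$.

Let $F$ be the total of a prefix of $\mathcal L_i$ that ends in part 2 of block $\mathbf a$. Let $F'$ be the total of the corresponding prefix of $\mathcal L_{i-1}$. Write $e_i=d_{\mathbf a}(\mathbf y_i)/\delta$. We compare $F$ with its value when $\mathbf y_i$ is replaced by $\mathbf u_{\mathbf a}$.

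- In a finished block $\mathbf b$, the costs of part 2 are nonnegative and vanish at $\mathbf y_i=\mathbf u_{\mathbf a}$.
- Parts 1 and 3 of that block sum to $(4\tau/\delta)\big(\psi(d_{\mathbf b})+\psi(1-d_{\mathbf b})\big)$. This is $(\tau/K)$-Lipschitz in $d_{\mathbf b}$. By (7), these parts of all finished blocks together lose at most $\tau e_i$.
- In the current block, part 1 is at least $4\tau e_i$ and part 2 is at least $F'-2\tau e_i$.

Thus $F\ge\text{const}+F'+\tau e_i$, with equality at $\mathbf y_i=\mathbf u_{\mathbf a}$. Since $F'$ does not involve $\mathbf y_i$,

$$F-\min F\ge F'-\min F'+\tau e_i .$$

Now fix a stroke of $\mathcal L_j$. Its entry is $\ell=x-e$, where $e=\sum_ie_i\ge0$. Iterating the last inequality gives

$$F-\min F\ge F^0-\min F^0+4Se,$$

where $F^0$ is the total of the corresponding prefix of $\mathcal L_0$.

Before the stroke, $F^0=4S\psi(1-x)$. An $S$-minimizer of $F$ then has $1-x+e\le\frac14$, that is, $\ell\ge\frac34$. After the $m$ copies of $f$, the function $F^0=4S\psi(1-x)+12S\psi(x)$ has slope at least $4S$. An $S$-minimizer then has $\ell\le x\le\frac14$. In the original units, $f$ falls by at least $\gamma/2$ between the two sets of $\gamma S$-minimizers.

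*Extension to the cube.* The coefficients of every $\gamma\ell$ are $O(1/K)$. For large $r$, all these costs therefore belong to $\mathcal E_n$ and are 1-Lipschitz on the cube. Precede them by $2nN'$ copies of $\varphi(\mathrm{dist}(\mathbf x,\mathcal P')/n)$.

Let $\Pi$ be the projection onto $\mathcal P'$. The totals considered above now satisfy

$$F(\mathbf x)\ge F(\Pi\mathbf x)+N'\|\mathbf x-\Pi\mathbf x\| .$$

So a $\gamma S$-minimizer on the cube lies within $\gamma/16$ of a $\gamma S$-minimizer on $\mathcal P'$. Hence $f$ still falls by at least $3\gamma/8$. Since $f-h=f/3$, every stroke has margin $\gamma S$ and height $\gamma/8$.

By Lemma 1 the regret is at least $\gamma S/192-1=\Omega(r^{j^2-j-2})$. The lemma permits a choice with $r^{2j^2+2j}=\Theta(T/\log T)$. Finally,

$$\frac{j^2-j-2}{2j^2+2j}=\frac12-\frac1j .\qquad\square$$

### 3.4 FOLLOW THE LEADER without regularization

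Curvature does give the plain leader a nontrivial guarantee in every dimension, although a weak one. The counting in the upper bound is in the spirit of the eluder dimension (Russo and Van Roy 2013). The lower bound uses disjoint caps, as does Feldman's (2016) lower bound for empirical risk minimization.

**Theorem 6** *Let the costs be $\alpha$-exp-concave and $G$-Lipschitz on a set of diameter $D$ in $\mathbb R^n$. Then*

$$\mathrm{Regret}_T(\mathrm{FTL})\le273\Big(\frac1\alpha+GD\Big)T^{1-1/(2n+1)}.$$

*On $\mathcal E_n$, for fixed $n\ge2$ and any tie-breaking, $\mathrm{Regret}_T(\mathrm{FTL})=\Omega(T^{1-2/(n+1)})$.*

*Proof* Let $\beta=\min\{\alpha,1/(GD)\}$ and $\delta_{s,t}=f_s(\mathbf x_t)-f_s(\mathbf x_{t+1})$. The function $e^{-\beta f_s}$ is concave. So the value of $f_s$ at the midpoint of $\mathbf x_t$ and $\mathbf x_{t+1}$ is below the average of its values at these points by at least

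$$\beta^{-1}\log\cosh(\beta\delta_{s,t}/2)\ge\beta\delta_{s,t}^2/16 .$$

The midpoint is no better than $\mathbf x_{t+1}$ for $F_t$. Therefore

$$\frac\beta8\sum_{s\le t}\delta_{s,t}^2\le F_t(\mathbf x_t)-F_t(\mathbf x_{t+1})=\Delta_t\le\delta_{t,t}.\tag{8}$$

For $\varepsilon\le GD$, partition $\mathcal P$ into at most $(17GD/\varepsilon)^n$ cells of diameter at most $\varepsilon/(4G)$. Group the rounds with $\varepsilon<\delta_{t,t}\le2\varepsilon$ by the cells of $\mathbf x_t$ and $\mathbf x_{t+1}$. Rounds $s\le t$ in the same group have $\delta_{s,t}\ge\varepsilon/2$. Applying (8) to the last round of a group shows that the group has at most $64/(\beta\varepsilon)$ rounds. Its gaps therefore sum to at most $128/\beta$.

Summing over $\varepsilon=\varepsilon_0,2\varepsilon_0,4\varepsilon_0,\dots$ bounds the regret by

$$T\varepsilon_0+\frac{256}\beta\Big(\frac{17GD}{\varepsilon_0}\Big)^{2n}.$$

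The choice $\varepsilon_0=17GD\,T^{-1/(2n+1)}$ gives the upper bound.

For the lower bound, move the origin to the center of the cube. For small $\varepsilon$, choose $\Theta(\varepsilon^{-(n-1)/2})$ unit vectors $\mathbf u$ with pairwise inner products at most $1-4\varepsilon$. Let $r$ range over the multiples of $\varepsilon$ in $[\frac14,\frac12]$. List all $K=\Theta(\varepsilon^{-(n+1)/2})$ pairs $(r,\mathbf u)$ in order of nonincreasing $r$. For the $k$th pair, present the two costs

$$\nu^{K+1-k}\,\varphi\Big(1-\frac{\mathbf u^\top\mathbf x}{\sqrt n}\Big)\qquad\text{and}\qquad\varphi\Big(\frac{\mathbf u^\top\mathbf x-r+\varepsilon}{\sqrt n}\Big),$$

where $\nu>0$ is very small.

All earlier costs of the second kind vanish at $r\mathbf u$. The earlier costs of the first kind total $O(\nu^{K+2-k})$. Comparison with $r\mathbf u$ shows that, after the first of the two costs, every leader has $\mathbf u^\top\mathbf x\ge r-O(\nu)$. For small enough $\nu$, it then pays at least $\varepsilon/(2\sqrt n)$.

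The origin pays $O(\nu)$ in total. So the regret is $\Omega(K\varepsilon)$ in $2K$ rounds, which is the stated bound. □

## 4 The cost of a stroke

We now prove Lemma 1. A random delay before the script reduces the problem to a single random regularizer. The regret guarantee forces this regularizer to have small bias, and then every stroke produces gaps.

*Proof of Lemma 1* Let $\rho=\mathrm{Regret}_T+1$. Extend the rule beyond the horizon by setting $R_t=0$ for $t>T$. In this proof, $F_i$ denotes the sum of the first $i$ costs of the script.

*A random delay.* Let $q=(1+\frac1{2N})^{-1}$. Independently of everything else, draw $s\ge0$ with probability $(1-q)q^s$. Present $s$ zero costs and then the first $k\le N$ costs of the script.

Since $q\le e^{-1/(3N)}$, the event $s>T-N$ has probability at most $1/(NC)$. On that event the regret is at most $NC$. So for every $k$, the expected regret is at most $\rho$.

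Let $\Delta(t,i)$ be the gap in round $t$ when the delay is $t-i$, and let $W(t,i)=W_{R_t}(F_i)\in[0,NC]$. These depend on the seed and the coins, but not on $s$. Any nonnegative sequence $X(t)$ that is independent of $s$ satisfies

$$\mathbf EX(s+i+1)\le q^{-1}\,\mathbf EX(s+i).\tag{9}$$

Put $w_i=\mathbf EW(s+i,i)$ and $w_0=0$. By (1) and (9),

$$\rho\ge\sum_{i\le k}\big[\mathbf E\Delta(s+i,i)+w_i-q^{-1}w_{i-1}\big]\ge\sum_{i\le k}\mathbf E\Delta(s+i,i)+w_k-\frac12\max_iw_i .$$

Choosing $k$ to maximize $w_k$ gives $\max_iw_i\le2\rho$. Choosing $k=N$ then gives $\sum_i\mathbf E\Delta(s+i,i)\le2\rho$.

Let $\tau=s+N$. Repeated use of (9), with $q^{-N}\le2$, yields

$$\sum_{i\le N}\mathbf E\Delta(\tau,i)\le4\rho,\qquad\mathbf EW(\tau,i)\le4\rho\quad\text{for all }i.\tag{10}$$

All the quantities in (10) refer to the same regularizer $R=R_\tau$.

*One stroke.* Fix a stroke, preceded by the total $F$, and let $g=f-h$. Condition on the seed, on $\tau$ and on the earlier coins. For $0\le i\le m$ and $j\in\{0,1,2\}$, let $\mathbf x_{i,j}$ minimize

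$$G_{i,j}=R+F+if+jh .$$

For $i<m$ and $j\le1$, take $\mathbf x_{i,j}$ to be the point that the rule plays in round $\tau$, under the delay and coin outcome that produce this total. The gap of that play is at least

$$\begin{aligned}(G_{i,j}+f)(\mathbf x_{i,j})-(G_{i,j}+f)(\mathbf x_{i,j+1})&=\big[G_{i,j+1}(\mathbf x_{i,j})-G_{i,j+1}(\mathbf x_{i,j+1})\big]+g(\mathbf x_{i,j})-g(\mathbf x_{i,j+1})\\&\ge g(\mathbf x_{i,j})-g(\mathbf x_{i,j+1}).\end{aligned}$$

Next, $G_{i,2}-G_{i+1,0}=2h-f$. Adding the optimality inequalities of the two minimizers gives

$$(2h-f)(\mathbf x_{i,2})\le(2h-f)(\mathbf x_{i+1,0}).$$

By (2), $g(\mathbf x_{i,2})\le g(\mathbf x_{i+1,0})$. Averaged over the coin, the gaps in the stroke therefore sum to at least

$$\frac12\sum_{i<m}\big[g(\mathbf x_{i,0})-g(\mathbf x_{i,2})\big]\ge\frac12\big[g(\mathbf x_{0,0})-g(\mathbf x_{m,0})\big].$$

This is at least $\eta/2$ when $W_R(F)\le\mu$ and $W_R(F+mf)\le\mu$. In every case the gaps are nonnegative.

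*Conclusion.* By (10), $\mathbf EW_R(F)\le4\rho$. Also $\mathbf EW_R(F+mf)\le8\rho$, since $F+mf$ is the total at the end of the stroke for one of the two outcomes of its coin.

Suppose $\rho\le\mu/24$. By Markov's inequality, both biases are then at most $\mu$ with probability at least $\frac12$. So each stroke contributes at least $\eta/4$ to the sum in (10), and $\rho\ge\eta S/16$. In either case, $\rho\ge\frac1{24}\min\{\mu,\eta S\}$. □

## 5 Conclusions

No regularizer or perturbation that is chosen independently of the data gives the leader logarithmic regret on all curved costs. For portfolios on $n$ assets the best rate is $\log^nT$, and the logarithmic barrier attains it. The quadratic surrogates of Hazan et al. (2007) therefore do more than save computation. They retain curvature that the true costs lose when the leader moves, and following the approximate leader can be exponentially better than following the exact one.

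Three gaps remain. Theorems 2 and 3 match in $T$ but differ by a factor $n^{O(n)}$. Theorem 6 does not determine the exact exponent for FTL. We also do not know whether random or time-varying regularizers can improve on $\sqrt T$ in a fixed dimension, by the small amount that Theorem 5 leaves open.

## Appendix: Two standard facts

The first fact is a form of the usual regret identity for regularized and perturbed leaders; see Abernethy et al. (2014) and Orabona (2019).

**Lemma 7** *Equation* (1) *holds for every leader rule whose costs $f_t(\mathbf x_t)$ are finite. Moreover, if $R_{t+1}=R_t$, then $\Delta_t\le f_t(\mathbf x_t)-f_t(\mathbf x_{t+1})$.*

*Proof* Since $\mathbf x_t$ minimizes $R_t+F_{t-1}$,

$$f_t(\mathbf x_t)=\Delta_t+\min(R_t+F_t)-\min(R_t+F_{t-1}).$$

Subtract $\min F_t-\min F_{t-1}$ and sum over $t$ to get (1). If $R_{t+1}=R_t$, then

$$\min(R_t+F_t)=(R_t+F_t)(\mathbf x_{t+1})\ge\min(R_t+F_{t-1})+f_t(\mathbf x_{t+1}),$$

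which gives the second statement. □

**Lemma 8** (Hazan et al. 2007, Lemma 11) *Let $\mathbf u_1,\dots,\mathbf u_T\in\mathbb R^n$ have norm at most* 1*, and let $\mathbf V_t=\mathbf I+\sum_{s=1}^t\mathbf u_s\mathbf u_s^\top$. Then*

$$\sum_{t=1}^T\mathbf u_t^\top\mathbf V_t^{-1}\mathbf u_t\le n\log(T+1).$$
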